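\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\MIS}{\textsc{Multicolored Independent Set}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dbl}{dbl}
\DeclareMathOperator{\inc}{inc}

\title{Which Prices Make Shift Bribery with Few Voters Tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SB{} one pays voters to move a preferred candidate forward until this candidate wins. Parameterized by the number of voters, the problem is known to be fixed-parameter tractable for all-or-nothing prices and $\wone$-hard for unit prices under Borda, Maximin, and Copeland. We ask where the border lies. We attach a \emph{trade-off number} to the prices and call a family of price functions \emph{rigid} if this number grows subpolynomially. Rigid families are tractable for every monotone polynomial-time rule. For Maximin and Copeland we prove the converse for every family that is convex, concave, polynomially bounded, or closed under inserting free steps. For Borda we prove it for every convex family. The converse gives $\wone$-hardness when witnesses of non-rigidity are efficiently computable, and otherwise rests on a nonuniform, almost-everywhere version of $\FPT\ne\wone$. In particular, exponential prices are tractable. For the prices $\lceil \ell^\beta\rceil$ with rational $\beta>0$, Maximin and Copeland are always $\wone$-hard, whereas Borda is fixed-parameter tractable for $\beta\le 1/2$ and $\wone$-hard for $\beta>1/2$.
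\end{abstract}

\section{Introduction}

Many rankings are aggregated from few sources. A handful of magazines test hundreds of products, and a small jury ranks a long list of applicants. A contestant who wants to come out first must decide how much effort to spend on each source. Sometimes each further position is much harder to gain than the previous one, and sometimes the first positions are the expensive ones. The following problem models this decision for a fixed family~$\F$ of admissible price functions.

\begin{quote}
\SB{} with prices from $\F$\\
\textbf{Input:} An election, a candidate $p$, a budget, and for each voter a function from $\F$ that gives the price of moving $p$ forward by $\ell$ positions.\\
\textbf{Question:} Is there an affordable way of making $p$ a winner?
\end{quote}

With $n$ voters and $m$ candidates there are at most $m^n$ options. For all-or-nothing prices only $2^n$ of them matter, while for unit prices the problem is $\wone$-hard with respect to~$n$. Which property of the prices is responsible? The number of available prices is a natural guess, but it is wrong. Exponential prices offer as many choices as unit prices, and we show that they are tractable. What matters is whether money can be moved between voters in many different ways with almost nothing left over.

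\paragraph{Related Work.}
\SB{} is due to Elkind, Faliszewski, and Slinko~\cite{EFS}. Bredereck, Chen, Faliszewski, Nichterlein, and Niedermeier~\cite{BCFNN} compared five classes of prices. For the parameter~$n$ they gave the algorithm for all-or-nothing prices, an $\FPT$ approximation scheme for arbitrary prices, and a $\wone$-hardness proof for Copeland with unit prices. They mention exponential and polynomial functions as examples of sortable prices, but do not classify them separately. Bredereck, Faliszewski, Niedermeier, and Talmon~\cite{BFNT} proved $\wone$-hardness for Borda with unit prices, and it is noted in~\cite{BCFNN} that the proof extends to Maximin. Hardness for convex prices is inherited from the unit case, so it says nothing about other convex functions. Later work gave an $\FPT$ algorithm for the parameter~$m$~\cite{KKM} and an approximation scheme for scoring rules~\cite{FMS}.

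We borrow two ideas. Our reductions select a vertex through voters who list the vertices in opposite orders, as in~\cite{BCFNN,BFNT}; see also the work of Fellows et al.~\cite{FJLRS} on Dodgson scores. Our algorithm lists a superset of the maximal affordable solutions. Such solutions can be listed in output-polynomial time, by Lawler et al.~\cite{LLR} for a knapsack constraint and by Khachiyan et al.~\cite{KBEGM} for a separable monotone inequality. We give a direct argument because we need a bound in terms of a structure that also yields hardness. For a different problem, Dehouche~\cite{D} recently related the parameterized complexity under a fixed concave tariff to a subpolynomial growth condition.

\paragraph{Our Contributions.}
Table~\ref{tab} shows what our results say about some concrete prices. There are three main contributions.
\begin{enumerate}
\item For every monotone rule and arbitrary prices, $O((nm)^2\tau)$ winner determinations suffice, where $\tau$ is the trade-off number. A deterministic algorithm that uses the rule only as a monotone oracle needs $\tau$ of them.
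\item Rigidity characterizes tractability for Maximin and Copeland on four broad types of families, and for Borda on convex families, under the hypothesis stated in Section~\ref{sec:pc}. For convex families the criterion is that the marginal price doubles within subpolynomially many steps.
\item For the prices $\lceil\ell^\beta\rceil$ with rational $\beta>0$, Borda has a threshold at $\beta=1/2$. Maximin and Copeland have no such threshold.
\end{enumerate}
In our hardness proofs \emph{every} voter has a price function from~$\F$. In particular, we cannot assume that unbribable voters are available.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
price of shifting by $\ell\ge1$ positions & Borda & Maximin, Copeland\\
\midrule
all-or-nothing \cite{BCFNN} & $\FPT$ & $\FPT$\\
$\lceil\log(\ell+1)\rceil$ & $\FPT$ & $\FPT$\\
$\lceil\ell^\beta\rceil$, $0<\beta\le1/2$ & $\FPT$ & $\wone$-hard\\
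$\lceil\ell^\beta\rceil$, $\beta>1/2$ & $\wone$-hard & $\wone$-hard\\
$\sum_{j<\ell}2^{\lfloor j^\beta\rfloor}$, $0<\beta<1$ & $\wone$-hard & $\wone$-hard\\
$\sum_{j<\ell}2^{\lfloor j/\log(j+2)\rfloor}$ & $\FPT$ & $\FPT$\\
$a_i^\ell$, with an integer $a_i\ge2$ for voter $i$ & $\FPT$ & $\FPT$\\
\bottomrule
\end{tabular}
\caption{\SB{} parameterized by the number of voters; $\beta$ is a fixed rational. The first row and the case $\beta=1$ were known~\cite{BCFNN,BFNT}.}
\label{tab}
\end{table}

\paragraph{Article Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rigid} introduces rigidity and gives the algorithm. Section~\ref{sec:mc} treats Maximin and Copeland, Section~\ref{sec:borda} treats Borda, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. Logarithms are binary, and vectors are compared componentwise.

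\subsection{Elections and Shift Bribery}

Each of $n$ voters ranks $m$ candidates. The \emph{Borda} score of a candidate is the number of candidates ranked behind it, summed over all votes. Its \emph{Maximin} score is the minimum, over all opponents, of the number of voters who prefer it to that opponent. Its \emph{Copeland}$^\alpha$ score is the number of opponents it beats by a majority plus $\alpha$ times the number it ties with. Our results hold for every rational $\alpha\in[0,1]$. All candidates with the highest score win. A rule is \emph{monotone} if a winner who is shifted forward remains a winner. The three rules above are monotone.

A voter who ranks $r$ candidates ahead of $p$ has a nondecreasing \emph{price function} $\pi\colon\{0,\dots,r\}\to\mathbb N$ with $\pi(0)=0$. Its \emph{size} $\|\pi\|\ge\max(2,r+1)$ is the length of its list of values written in binary. Its \emph{marginal prices} are $\pi'(\ell)=\pi(\ell+1)-\pi(\ell)$ for $\ell<r$. The function is \emph{convex} if these are nondecreasing and \emph{concave} if they are nonincreasing. By convention, $\pi'(r)=\infty$.

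Let $\Pi=(\pi_1,\dots,\pi_n)$, where $\pi_i$ has domain $\{0,\dots,r_i\}$. A \emph{shift action} is an integer vector $s$ with $0\le s_i\le r_i$. It has \emph{price} $\Pi(s)=\sum_i\pi_i(s_i)$ and \emph{length} $|s|=\sum_is_i$. It is \emph{affordable} if $\Pi(s)$ is at most the budget~$B$, and \emph{successful} if $p$ wins after moving forward by $s_i$ positions in each vote~$i$. \SB{} asks for an affordable successful action.

A \emph{family} $\F$ is any set of price functions. A formula such as $\lceil\ell^\beta\rceil$ stands for the family of its restrictions to the sets $\{0,\dots,r\}$. We call $\F$ \emph{tame} if it is of at least one of the following types:
\begin{itemize}
\item \emph{convex}: all its members are convex;
\item \emph{concave}: all its members are concave;
\item \emph{polynomially bounded}: there is a constant $e$ such that all values of each $\pi\in\F$ are at most $\|\pi\|^e$;
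\item \emph{stretchable}: repeating an entry in the list of values of a member, that is, inserting a free step, gives a member.
\end{itemize}

\subsection{Conventions for Describing Votes}

We describe votes by \emph{heights}. Moving away from~$p$, the candidates ahead of $p$ have heights $1,\dots,r_i$ and those behind $p$ have heights $0,-1,\dots$. After the action~$s$, voter~$i$ prefers $p$ to exactly the candidates of height at most~$s_i$. Heights that a construction leaves unused are taken by fresh \emph{fillers}. Each filler belongs to one voter, and every voter ranks the fillers of the other voters last.

\subsection{Parameterized Complexity}\label{sec:pc}

Our parameter is always~$n$. A problem is in $\FPT$ if one algorithm solves all instances~$I$ in time $f(n)|I|^{O(1)}$. Since families are arbitrary sets, we do not require $f$ to be computable. It is computable in all our concrete examples.

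In \MIS{} we are given a graph on $[k]\times[N]$, with $k\ge3$ and $N\ge2$, whose edges join vertices with different first coordinates. We ask for pairwise nonadjacent vertices $(1,t_1),\dots,(k,t_k)$. This problem is $\wone$-hard with respect to~$k$, and under the Exponential Time Hypothesis (ETH) it has no $f(k)N^{o(k)}$-time algorithm~\cite{CFK}.

An arbitrary family may contain its difficult functions only at rare sizes, and they may be hard to find. To cover such families we use a nonuniform, almost-everywhere version of $\FPT\ne\wone$.
\begin{quote}
\textbf{Hypothesis (H).} For every $e$ there is a $k$ such that, for all sufficiently large~$N$, \MIS{} on $[k]\times[N]$ has no Boolean circuit of size~$N^e$.
\end{quote}
No entry of Table~\ref{tab} depends on (H).

\section{Rigid Prices}\label{sec:rigid}

\subsection{The Trade-off Number}

\begin{definition}
A set $X$ of shift actions is a \emph{trade-off set} for $\Pi$ if there is a $\gamma>0$ such that, for all $s,u\in X$ and all voters~$i$,
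\[
|\Pi(s)-\Pi(u)|<\gamma\le\pi_i'(s_i).
\]
The \emph{trade-off number} $\tau(\Pi)\ge1$ is the largest size of such a set.
\end{definition}

Thus switching between two actions of $X$ never saves enough to buy another step.

\begin{definition}
A family $\F$ is \emph{flexible} if there are $n_*$ and $\delta>0$ such that, for infinitely many~$L$, some list $\Pi$ of $n_*$ functions from~$\F$, each of size at most~$L$, has $\tau(\Pi)\ge L^\delta$. Such a list is an \emph{$L$-witness}. The family is \emph{effectively flexible} if, for all large~$L$, an $L$-witness exists and can be computed in time $L^{O(1)}$. A family that is not flexible is \emph{rigid}.
\end{definition}

\begin{theorem}\label{thm:alg}
For every monotone rule, \SB{} can be solved with $O((nm)^2\tau(\Pi))$ winner determinations and $\tau(\Pi)|I|^{O(1)}$ further time. Hence it is in $\FPT$ if the prices come from a rigid family and winners are computable in polynomial time.
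\end{theorem}

\begin{proof}
Sort the $S\le nm$ steps $(i,\ell)$, $\ell<r_i$, by their marginal prices $\gamma_1\ge\dots\ge\gamma_S$. Cutting at the first $j$ steps splits each set $\{0,\dots,r_i\}$ into intervals. A \emph{$j$-box} is a product of such intervals. It is \emph{mixed} if its lowest corner is affordable and its highest corner is not.

We start with the only $0$-box and process each $j$-box as follows. If its lowest corner is not affordable, we discard it. If its highest corner is affordable, we test whether this corner is successful. If it is mixed, we process the one or two $(j+1)$-boxes it contains. An $S$-box is a single point and is never mixed. So every affordable action lies below a tested affordable action, and the algorithm is correct by monotonicity.

Let $j\ge1$, and let $s$ be the highest corner of a mixed $j$-box. Each $s_i$ equals $r_i$ or is followed by a cut, so $\pi_i'(s_i)\ge\gamma_j$. Each step inside the box costs at most~$\gamma_j$, so $B<\Pi(s)\le B+S\gamma_j$. In particular, $\gamma_j>0$. Split this range into $S$ half-open intervals of length~$\gamma_j$. The corners with prices in one interval form a trade-off set. Hence there are at most $S\tau(\Pi)$ mixed $j$-boxes, and we process at most $1+2S^2\tau(\Pi)$ boxes.

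For a rigid family there is a function $f$ with $\tau(\Pi)\le f(n)|I|$.
\end{proof}

For each individual list of prices, this is optimal up to the factor $O((nm)^2)$ among algorithms that use only monotonicity.

\begin{proposition}
For every $\Pi$ there is a budget such that every deterministic algorithm that learns about success only from an oracle for a monotone predicate needs $\tau(\Pi)$ queries in the worst case.
\end{proposition}

\begin{proof}
Let $X$ be a largest trade-off set and let $B=\max_{s\in X}\Pi(s)$. The predicate ``$\Pi(u)>B$'' gives a no-instance. For $s\in X$, the predicate ``$\Pi(u)>B$ or $u\ge s$'' gives a yes-instance. No $u\ge s$ other than $s$ is affordable, so the two predicates differ only at~$s$. On the no-instance, all of $X$ must therefore be queried.
\end{proof}

\subsection{Recognizing Rigid Families}

The \emph{doubling length} $\dbl(\pi)$ is the largest number of steps of $\pi$ whose marginal prices lie in one interval $(\eta,2\eta]$ with $\eta>0$. Let $\inc(\pi)$ be the number of steps with a positive marginal price. Such a quantity is \emph{subpolynomial on~$\F$} if, for each $\delta>0$, it is at most $\|\pi\|^\delta$ for all but finitely many $\pi\in\F$.

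We call $\pi$ \emph{$(U,e)$-dense}, for positive integers $U$ and~$e$, if for some $\mu>0$ there are $U$ positions $\ell<r$ with $\pi'(\ell)\ge\mu$ whose prices lie in an interval of length~$\mu U^e$. Two facts are immediate.
\begin{itemize}
\item[(D1)] A convex or concave $\pi$ with $\dbl(\pi)\ge2$ is $(\dbl(\pi),2)$-dense, because the steps counted by $\dbl(\pi)$ are consecutive.
\item[(D2)] If $\F$ is polynomially bounded, $\pi\in\F$, and $\inc(\pi)\ge\|\pi\|^\delta$, then $\pi$ is $(\inc(\pi),e)$-dense with $\mu=1$, where $e$ depends only on $\F$ and~$\delta$.
\end{itemize}

\begin{proposition}\label{prop:crit}
\leavevmode
\begin{enumerate}
\item[(a)] We always have $\tau(\Pi)\le\prod_i(\inc(\pi_i)+1)$.
\item[(b)] If all $\pi_i$ are convex, or all are concave, and their doubling lengths are at most $D\ge1$, then $\tau(\Pi)\le(6n^2D)^n$.
\item[(c)] A convex or concave family is rigid if and only if $\dbl$ is subpolynomial on it. A polynomially bounded family is rigid if and only if $\inc$ is subpolynomial on it.
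\end{enumerate}
\end{proposition}

\begin{proof}
(a) A trade-off set uses only positions with $\pi_i'(s_i)>0$.

(b) Fix a trade-off set $X$ and its number~$\gamma$. Let $v_i(\ell)=\pi_i(\ell)$ in the convex case and $v_i(\ell)=\pi_i(r_i)-\pi_i(\ell)$ in the concave case. For $\ell<r_i$, this is a sum of marginal prices that are at most $\pi_i'(\ell)$. Grouping them dyadically gives $v_i(\ell)\le2D\pi_i'(\ell)$.

We specify a member $s$ of $X$ in stages. First we choose the voters with $s_i=r_i$, in at most $2^n$ ways. Now suppose that $s$ has been fixed outside a nonempty set $R$ of voters. Then $\sum_{i\in R}v_i(s_i)\in[z,z+\gamma)$ for a number $z\ge0$ determined by the earlier choices. Put $\Lambda=\max(\gamma,z/(2nD))$. A voter $i\in R$ with the largest $\pi_i'(s_i)$ satisfies
\[
\pi_i'(s_i)\ge\Lambda\qquad\text{and}\qquad0\le v_i(s_i)<(2nD+1)\Lambda .
\]
Positions with marginal price at least $\Lambda$ have $v_i$-values at least $\Lambda$ apart. So there are at most $n(2nD+1)\le3n^2D$ choices for $(i,s_i)$. We fix this pair and repeat, at most $n$ times in all.

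(c) The ``if'' parts follow from (a) and~(b). Conversely, take $e+1$ copies of a $(U,e)$-dense function. Its $U$ positions give $U^{e+1}$ actions, whose prices are covered by $(e+1)U^e+1$ half-open intervals of length~$\mu$. One interval yields a trade-off set of size at least $U/(e+2)$. Now apply (D1) or (D2).
\end{proof}

\begin{example}
Exponential prices have doubling length at most~$2$, so Theorem~\ref{thm:alg} gives running time $(12n^2)^n|I|^{O(1)}$ for our three rules. The marginal prices $2^{\lfloor j/\log(j+2)\rfloor}$ give doubling length $O(\log r)$, and logarithmic prices have $\inc=O(\log r)$. Both families are rigid.

For rational $\beta\in(0,1)$, the marginal prices $2^{\lfloor j^\beta\rfloor}$ give a convex family with doubling length $\Omega(r^{1-\beta})$ and size $O(r^2)$. For rational $\beta>0$, the family $\lceil\ell^\beta\rceil$ is polynomially bounded and has $\inc\ge r^{\min(\beta,1)}$. By the proof of (c), both are effectively flexible.
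\end{example}

\begin{example}
The families of all functions $2^\ell-1$ and of all functions $2^r-2^{r-\ell}$ are rigid. So are their closures under inserting free steps, since free steps do not change~$\tau$. The union of these closures is stretchable and effectively flexible: with one voter of each kind, all actions $(\ell,r-\ell)$ cost $2^r-1$. By Theorem~\ref{thm:mc} below, two tractable families can thus have a $\wone$-hard union.
\end{example}

\section{Maximin and Copeland}\label{sec:mc}

For a flexible family~$\F$, we call \SB{} with prices from $\F$ \emph{hard} if both of the following hold.
\begin{itemize}
\item Under (H), it is not in $\FPT$.
\item If $\F$ is effectively flexible, then it is $\wone$-hard and, under ETH, has no $f(n)|I|^{o(n)}$-time algorithm with computable~$f$.
\end{itemize}

\begin{lemma}\label{lem:template}
Suppose there is a constant $\kappa$ with the following property. Given an $L$-witness and an instance of \MIS{} with $(2^kN)^\kappa\le L$, one can compute in time $L^{O(1)}$ an equivalent \SB{} instance with $O(k)$ voters and prices from~$\F$. Then the problem is hard.
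\end{lemma}

\begin{proof}
If $\F$ is effectively flexible, compute a witness for $L=(2^kN)^\kappa$, enlarging $\kappa$ if needed. This gives a parameterized reduction with a linear parameter and output size $(2^kN)^{O(1)}$.

In general, assume that the problem is in $\FPT$ and fix~$k$. For each large $L$ that has a witness, let $N$ be the largest integer with $(2^kN)^\kappa\le L$. Hard-wiring the witness gives circuits of size $f(k)N^{e}$ for infinitely many~$N$, with $e$ independent of~$k$. This contradicts~(H).
\end{proof}

\subsection{Ladders}

We first turn a large trade-off set into a gadget for choosing one of $N$ options. Each option needs room for $M$ candidates in each vote.

\begin{definition}
Let $k,N,M\ge2$. A \emph{$(k,N,M)$-ladder} of width $w$ consists of price functions $\Pi=(\pi_1,\dots,\pi_w)$ and, for each \emph{rung} $t\in[N]$, two shift actions $y^t$ and $x^t=y^t+(M,\dots,M)$. With the \emph{slack} $\varepsilon=\max_t\Pi(x^t)-\min_t\Pi(y^t)$, each coordinate $i$ must satisfy two conditions.
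\begin{enumerate}
\item It is \emph{rising}, meaning $y_i^{t+1}\ge y_i^t+M$ for all $t<N$, or \emph{falling}, meaning $y_i^{t+1}\le y_i^t-M$ for all $t<N$.
\item $|\pi_i(y_i^{t+1})-\pi_i(y_i^t)|>k\varepsilon$ for all $t<N$.
\end{enumerate}
\end{definition}

Since $|\Pi(y^2)-\Pi(y^1)|\le\varepsilon$, both kinds of coordinates occur.

\begin{lemma}\label{lem:ladder}
Let $\F$ be tame and flexible. There are constants $\kappa$ and $w$ such that, given an $L$-witness and $k,N,M\ge2$ with $(kNM)^\kappa\le L$, one can compute in time $L^{O(1)}$ a $(k,N,M)$-ladder of width at most $w$ with functions from~$\F$.
\end{lemma}

\begin{proof}
We first find $w$ functions from $\F$ and a set $Y$ of at least $N^{3^w}$ shift actions with the following properties. For each $y\in Y$, the vector $y+(M,\dots,M)$ is a shift action. In each coordinate, distinct values differ by at least~$M$, and their prices differ by more than $k\varepsilon$, where
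\[
\varepsilon=\max_{y\in Y}\Pi(y+(M,\dots,M))-\min_{y\in Y}\Pi(y).
\]

\emph{Stretchable families.} Let $w=n_*$. Find a trade-off set of size at least $L^\delta$ for the witness by trying each marginal price as $\gamma$ and each action as the cheapest member. It has a subset $X$ of size at least $L^\delta/k$ whose prices differ by less than $\gamma/k$. Repeat every entry of every function so that it appears $M+1$ times, and put $Y=(M+1)X$. Adding $M$ to a coordinate of $y\in Y$ is free, so $\varepsilon<\gamma/k$. Distinct values in a coordinate have prices at least $\gamma$ apart. For large~$\kappa$ we have $|Y|\ge N^{3^w}$.

\emph{The other three types.} By Proposition~\ref{prop:crit}(a,b), (D1), and (D2), the witness contains a $(U,e)$-dense function $\pi$ with $U\ge L^{\Omega(1)}$ and constant~$e$. Put $w=2e+2$. Cut at every $M$th of the $U$ positions to obtain $\lfloor(U-1)/M\rfloor$ consecutive segments. Each spans at least $M$ steps, and its price increase lies in $[\mu,\mu U^e]$. So for some $\eta\ge\mu$, at least a $1/(e\log U+2)$ fraction of the segments have their increase in $(\eta/2,\eta]$.

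Keep every $2k(w+1)$th of these segments, and let $A$ be the set of left endpoints of the kept ones. Distinct members of $A$ differ by at least~$M$, and their prices differ by more than $k(w+1)\eta$. Moving $M$ steps forward from a member of $A$ costs at most~$\eta$. For large $\kappa$ we have $|A|\ge\sqrt U$.

Take $w$ copies of~$\pi$. The at least $U^{e+1}$ actions in $A^w$ have prices in an interval of length $w\eta U^e$. Hence some $Y\subseteq A^w$ of size at least $U/w$ has all its prices within $\eta$ of each other. Then $\varepsilon\le(w+1)\eta$, and $|Y|\ge N^{3^w}$ for large~$\kappa$.

\emph{Extracting the ladder.} A sequence of $K^3$ numbers either repeats a value $K$ times or has more than $K^2$ distinct values. In the second case it has a strictly monotone subsequence of length~$K$, by the Erd\H{o}s--Szekeres theorem~\cite{ES}. Order $Y$ arbitrarily and apply this to one coordinate after another. We are left with $N$ distinct vectors along which every coordinate is constant or strictly monotone. Deleting the constant coordinates does not increase the slack, so it leaves a ladder. All steps take polynomial time because $w$ is constant.
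\end{proof}

\subsection{Clauses}

Given a graph on $[k]\times[N]$ and a $(k,N,M)$-ladder, we create a voter $(a,i)$ with price function $\pi_i$ for each $a\in[k]$ and each coordinate~$i$. We call these voters \emph{selectors}. An action $s$ satisfies the \emph{literal} $[a,i,t]$ \emph{weakly} if $s_{a,i}\ge y_i^t$ and \emph{strongly} if $s_{a,i}\ge x_i^t$. The \emph{block} of this literal consists of the $M$ heights in $(y_i^t,x_i^t]$ in vote $(a,i)$. Distinct literals have disjoint blocks.

Fix a rising coordinate $i_0$ and a falling coordinate~$j_0$. We form the following clauses.
\begin{enumerate}
\item For each $a$, each rising $i$, and each falling~$j$: the unit clauses $[a,i,1]$ and $[a,j,N]$, and the clauses $[a,i,t+1]\vee[a,j,t]$ for $t<N$.
\item For each edge between $(a,t)$ and $(b,u)$: the clause
\[
[a,i_0,t+1]\vee[a,j_0,t-1]\vee[b,i_0,u+1]\vee[b,j_0,u-1],
\]
where literals with rung $0$ or $N+1$ are left out.
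\end{enumerate}
Each clause has at most four literals, and they concern distinct voters.

\begin{lemma}\label{lem:clauses}
If $(1,t_1),\dots,(k,t_k)$ are pairwise nonadjacent, then the action $s_{a,i}=x_i^{t_a}$ satisfies all clauses strongly. If an action of price at most $k\max_t\Pi(x^t)$ satisfies all clauses weakly, then the graph has a multicolored independent set.
\end{lemma}

\begin{proof}
The action in the first claim strongly satisfies $[a,i,t]$ whenever $i$ is rising and $t_a\ge t$, or $i$ is falling and $t_a\le t$. The first claim follows.

For the second, let $t_a$ be the largest $t$ such that $[a,i,t]$ holds weakly for all rising~$i$. It exists by the unit clauses. If $t_a<N$, then $[a,i,t_a+1]$ fails for some rising~$i$, so $[a,j,t_a]$ holds for all falling~$j$. If $t_a=N$, the unit clauses give the same conclusion. Thus $s_{a,i}\ge y_i^{t_a}$ for all $a$ and~$i$.

Suppose that $(a,t_a)$ and $(b,t_b)$ are adjacent. By the clause of this edge, some voter is paid more than $k\varepsilon$ on top of the price of this lower bound. The total price then exceeds $k\min_t\Pi(y^t)+k\varepsilon=k\max_t\Pi(x^t)$, a contradiction.
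\end{proof}

\subsection{The Dichotomy}

It remains to turn the clauses into candidates. This needs further voters, who may be bribed as well. We copy each clause so often that one copy is unaffected by whichever of these voters the briber can afford.

\begin{theorem}\label{thm:mc}
Let $\F$ be tame. Maximin and Copeland \SB{} with prices from $\F$ are in $\FPT$ if $\F$ is rigid, and hard otherwise.
\end{theorem}

\begin{proof}
The rigid case is Theorem~\ref{thm:alg}. For flexible $\F$ we apply Lemma~\ref{lem:template}. Take a $(k,N+2,M)$-ladder from Lemma~\ref{lem:ladder}, where $M=2^{O(k)}N^2$ is specified below. Let $w$ be its width and number its rungs $0,\dots,N+1$. The rungs $1,\dots,N$ form a ladder, from which we build $n_0=kw\ge6$ selectors and the clauses. Set $B=k\max_{t\in[N]}\Pi(x^t)$.

Let $P>0$ be the maximum of $\pi_i(x_i^t)$ over all $i$ and all $t\in[N]$, attained in coordinate~$i^*$. Then $B\le n_0P$. Because of the two spare rungs, reaching any of the top $M$ heights costs at least $P$ under~$\pi_{i^*}$. We add $G$ voters with this price function and call them \emph{guards}. A guard is \emph{breached} if $p$ passes a candidate at one of its top $M$ heights. An affordable action breaches at most $n_0$ guards. We use
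\[
(G,K)=\begin{cases}(5n_0,\;4n_0+1)&\text{for Maximin,}\\(5n_0+1,\;3n_0+1)&\text{for Copeland.}\end{cases}
\]

For each clause $\varphi$, say with $j$ literals, and each set $Z$ of $K-j$ guards, we create a \emph{clause candidate} $q_{\varphi,Z}$. It gets a height in the block of each literal of~$\varphi$, and one of the top $M$ heights of each guard in~$Z$. All other voters rank it behind~$p$. So exactly $K$ voters prefer it to~$p$. We keep the top three heights of each guard for the rivals defined below. Since $w$ is bounded by a constant, some $M=2^{O(k)}N^2$ leaves enough room.

\emph{Claim.} The graph has a multicolored independent set if and only if some affordable action makes $p$ pass every clause candidate at least once.

``$\Rightarrow$'': Use the action from Lemma~\ref{lem:clauses} and leave the guards alone.

``$\Leftarrow$'': Since $K-1\le G-n_0$, each clause $\varphi$ has a candidate $q_{\varphi,Z}$ such that no guard in $Z$ is breached. This candidate is passed in a selector, so $\varphi$ holds weakly. Lemma~\ref{lem:clauses} proves the claim.

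We now add rivals so that an affordable action is successful exactly if $p$ passes every clause candidate. Note that at least $n-1$ voters prefer $p$ to any given filler.

\paragraph{Maximin.} Here $n=6n_0$. Three rivals $d_1,d_2,d_3$ are consecutive in every vote, and each of the three cyclic shifts of $d_1\succ d_2\succ d_3$ occurs $2n_0$ times. They are on top in $4n_0$ guards and directly behind $p$ in the other $2n_0$ votes.

After an affordable action, at least $3n_0$ voters prefer each rival to~$p$, and at least $4n_0$ prefer it to each clause candidate and filler. Because of the cycle, each rival has score exactly $2n_0$. Clause candidates and fillers have score at most $2n_0$. At least $2n_0$ voters prefer $p$ to each rival, and initially exactly $n-K=2n_0-1$ prefer $p$ to each clause candidate. So $p$ wins exactly if it passes every clause candidate.

\paragraph{Copeland.} Here $n=6n_0+1=2K-1$, so there are no ties. Rival $d$ is on top in a set $A$ of $3n_0$ guards and directly behind $p$ elsewhere. Rival $d'$ is on top in $n_0+1$ guards outside $A$ and directly behind $d$ elsewhere.

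Then $p$ beats~$d$, and $d$ beats $d'$ and all fillers. Also, $d$ beats each clause candidate, since it is preferred by $A$ and by every selector outside the clause. So after any action $d$ has score $m-2$, and no candidate other than $p$ has more. After an affordable action, at least $(4n_0+1)-n_0=K$ voters still prefer $d'$ to~$p$. Hence $p$ wins exactly if it beats everyone except~$d'$, that is, exactly if it passes every clause candidate.

In both cases there are $O(k)$ voters, and all price functions lie in~$\F$.
\end{proof}

\section{Borda}\label{sec:borda}

Under Borda, every unit shift earns $p$ a point. If a candidate $q$ has heights $h_1,\dots,h_n$, then after the action $s$ we have
\begin{equation}\label{eq:borda}
\mathrm{score}(q)-\mathrm{score}(p)=\sum_ih_i-|s|-|\{i:h_i\le s_i\}|.
\end{equation}
The last term is at most~$n$ in absolute value. So a reduction needs many actions that have nearly the same price and are also nearly as long as the budget allows.

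\subsection{Frames}

Given $k$ and~$N$, put $M=3k^2N^2$. This bounds the number of clauses for a ladder of width two.

\begin{definition}
A \emph{frame} consists of $n\in\{2k,2k+1\}$ price functions, the first $2k$ of which are equal, a budget, and integers $\sigma>2kM$ and $c,H\ge(N+1)\sigma$. Put $T=2kc$, $c_i=c$ for $i\le2k$, and $c_{2k+1}=0$. We require the following.
\begin{itemize}
\item[(F1)] For all $t_1,\dots,t_k\in[N]$, setting $s_{2a-1}=c+t_a\sigma$ and $s_{2a}=c-t_a\sigma$ (and $s_{2k+1}=0$) gives an affordable shift action.
\item[(F2)] Every affordable $s$ with $|s|\ge T-n$ has $|s|\le T$ and $|s_i-c_i|\le H$ for all~$i$.
\item[(F3)] The inequality $r_i\ge c_i+8nH$ holds for all $i$ if $n=2k$, and for $i=n$ otherwise.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frame}
Given a frame and an instance of \MIS{}, one can compute in polynomial time an equivalent Borda \SB{} instance with the price functions and the budget of the frame.
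\end{lemma}

\begin{proof}
With respect to \emph{unit} prices, the vectors $x^t=(c+t\sigma,c-t\sigma)$ define a $(k,N,M)$-ladder with slack~$2M$. We form its clauses, using the first $2k$ voters as selectors. The price bound in Lemma~\ref{lem:clauses} then says that the selectors' shifts sum to at most~$T$.

We treat the clauses in turn. For the $\nu$th clause, say with $j$ literals, we create a candidate~$q_\nu$. Choose distinct voters $i^+$ and $i^-$ outside the clause such that $i^+$ satisfies the inequality in~(F3). The heights of $q_\nu$ are
\begin{itemize}
\item a free height in the block of each literal;
\item $c_{i^+}+u$ in vote $i^+$, where $6nH<u\le6nH+2M$;
\item $c_i-H-\nu$ in every other vote $i\ne i^-$;
\item in vote $i^-$, the value that makes the heights sum to $T+n-j$.
\end{itemize}
Relative to~$c_i$, heights of the first kind lie in $[-H,H]$ and heights of the third kind lie in $[-2H,-H)$. The relative height of the fourth kind is therefore at most $n-6nH+2(n-2)H<-2H$. So heights of different kinds never collide. Each earlier clause excludes at most two values of~$u$, and we pick a value that is not excluded.

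We fill each vote with its own fillers down to a height below $-\max_ir_i$ and below all heights used so far. The heights of each filler then sum to at most~$0$, so by~\eqref{eq:borda} no filler ever has more points than~$p$.

If $|s_i-c_i|\le H$ for all~$i$, then $p$ ends up behind $q_\nu$ in vote $i^+$ and ahead of it in the other $n-j-1$ votes outside the clause. By~\eqref{eq:borda},
\begin{equation}\label{eq:clause}
\mathrm{score}(q_\nu)-\mathrm{score}(p)=T-|s|+1-g_\nu,
\end{equation}
where $g_\nu$ is the number of literals of the clause in whose vote $p$ passes~$q_\nu$.

``$\Rightarrow$'': For a multicolored independent set, the action from (F1) has length~$T$. By Lemma~\ref{lem:clauses}, all $g_\nu$ are positive. So $p$ wins.

``$\Leftarrow$'': Let $s$ be affordable and successful. Applying~\eqref{eq:borda} to $q_1$ gives $|s|\ge T-n$. By (F2) and~\eqref{eq:clause}, we have $|s|\le T$ and all $g_\nu$ are positive. So all clauses hold weakly, and Lemma~\ref{lem:clauses} applies.
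\end{proof}

\subsection{Convex Prices}

\begin{theorem}\label{thm:convex}
Let $\F$ be convex. Borda \SB{} with prices from $\F$ is in $\FPT$ if $\F$ is rigid, and hard otherwise.
\end{theorem}

\begin{proof}
The rigid case is Theorem~\ref{thm:alg}. For flexible~$\F$, Lemmas~\ref{lem:template} and~\ref{lem:frame} show that it suffices to build a frame from a witness. Put
\[
n=2k,\quad\sigma=2kM+1,\quad\omega=(N+1)\sigma,\quad Q=4n\omega^2,\quad H=3nQ.
\]
By Proposition~\ref{prop:crit}(b), for large $\kappa$ the witness contains a function $\pi$ with $\dbl(\pi)\ge26n^2Q$. All voters get this function.

Call $j\ge0$ \emph{good} if $(j+1)Q<r$ and $0<\pi'((j+1)Q)\le2\pi'(jQ)$. The first $2Q$ of the steps counted by $\dbl(\pi)$ include two consecutive multiples of~$Q$, so a good index exists. Let $j$ be the smallest one. Then $r\ge(j+1)Q+24n^2Q$.

Split $[jQ,(j+1)Q]$ into $2n\omega$ intervals of length~$2\omega$. On one of them, $\pi'$ grows by at most $\pi'(jQ)/(2n\omega)$. Let $c\ge\omega$ be its midpoint. Then (F3) holds. Put $\lambda=\pi'(c)>0$ and
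\[
\phi(x)=\pi(x)-\pi(c)-\lambda(x-c).
\]
By convexity $\phi\ge0$, and $\phi(x)\le\lambda/(2n)$ for $|x-c|\le\omega$. Set $B=n\pi(c)+\lfloor\lambda/2\rfloor$. Since prices are integers, (F1) follows from the identity
\[
\Pi(s)=n\pi(c)+\lambda(|s|-T)+\sum_i\phi(s_i).
\]

For (F2), let $s$ be affordable with $|s|\ge T-n$. The identity gives $|s|\le T$ and $\phi(s_i)\le(n+\frac12)\lambda$ for all~$i$. We claim that $s_i\ge c-3Q$. This is clear if $j=0$. Otherwise $j-1$ is not good, so $\pi'((j-1)Q)<\lambda/2$. Then $\phi(x)\ge((j-1)Q-x)\lambda/2$ for $x\le(j-1)Q$, and hence $s_i\ge(j-1)Q-2n-1\ge c-3Q$. Together with $|s|\le nc$, the claim also gives $s_i\le c+3nQ$.
\end{proof}

\subsection{Power Prices}

With diminishing marginal prices, the briber gains length by concentrating money on few voters. If this gain is large enough, then only a few actions are nearly longest, even when the family is flexible.

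\begin{theorem}\label{thm:power}
Let $\beta>0$ be rational, and let every voter charge $\lceil\ell^\beta\rceil$ for a shift by $\ell$ positions.
\begin{enumerate}
\item[(a)] Maximin and Copeland \SB{} are $\wone$-hard.
\item[(b)] If $\beta\le1/2$, then Borda \SB{} can be solved in time $(2\lceil\sqrt n\rceil+1)^n|I|^{O(1)}$.
\item[(c)] If $\beta>1/2$, then Borda \SB{} is $\wone$-hard.
\end{enumerate}
In (a) and (c), ETH excludes running time $f(n)|I|^{o(n)}$ for computable~$f$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:mc}, since the family is polynomially bounded and effectively flexible. For the rest, put $\theta=1/\beta$ and $\rho(j)=\lfloor j^\theta\rfloor$. A shift by $\ell$ costs at most $j$ exactly if $\ell\le\rho(j)$.

\paragraph{The case $\beta\le1/2$.}
Compute the largest length $T^*$ of an affordable action by dynamic programming over voters and total lengths. Let $\Delta$ be the lead of the highest-scoring candidate over~$p$. If $T^*\ge\Delta$, we accept. Otherwise every successful $s$ has $|s|\ge\Delta-n>T^*-n$, because no candidate loses more than $n$ points.

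Let $s$ be affordable and successful. Put $K=\lceil\sqrt n\rceil$, $j_i=\pi_i(s_i)$, and $J_i=\pi_i(r_i)$. Call voter $i$ \emph{central} if $K\le j_i<J_i-K$. Suppose that two voters, say $1$ and $2$ with $j_1\ge j_2$, are central. Replace their shifts by $\rho(j_1+K)<r_1$ and $\rho(j_2-K)$. The action stays affordable, and its length grows by at least
\begin{align*}
&(j_1+K)^\theta-j_1^\theta+(j_2-K)^\theta-j_2^\theta-2\\
&\qquad\ge(j_2+K)^\theta+(j_2-K)^\theta-2j_2^\theta-2\\
&\qquad\ge2(j_2^2+K^2)^{\theta/2}-2j_2^\theta-2\;\ge\;2K^2-2\;\ge\;n.
\end{align*}
Here we used the convexity of $x^\theta$, then the convexity and the superadditivity of $x^{\theta/2}$ (as $\theta\ge2$), and finally $n\ge2$. The new length exceeds~$T^*$, a contradiction.

So at most one voter is central, and there are at most $nm(2K+1)^{n-1}$ possible vectors $(j_1,\dots,j_n)$. For each one with sum at most~$B$, we test the action with entries $\min(r_i,\rho(j_i))$. This is correct by monotonicity.

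\medskip
For (c), the case $\beta=1$ is known and also follows from Theorem~\ref{thm:convex}. In the other cases we build a frame of size polynomial in $k$ and $N$ and apply Lemma~\ref{lem:frame}.

\paragraph{The case $\beta>1$.}
Put $n=2k$, $\sigma=2kM+1$, and $\omega=(N+1)\sigma$. For an integer $c\ge2\omega$, let $\lambda=\beta c^{\beta-1}$ and $\phi(x)=x^\beta-c^\beta-\lambda(x-c)\ge0$. For $|x-c|\le\omega$ we have $\phi(x)=O(\omega^2\lambda/c)$. So a polynomially large $c$ gives $\lambda>4n$ and $\phi(x)\le\lambda/(4n)$ on this range. Set $B=\lfloor nc^\beta+\lambda/2\rfloor$. Rounding adds at most $n<\lambda/4$ to the price of an action, so (F1) holds. Since $\Pi(s)\ge nc^\beta+\lambda(|s|-T)$, affordable actions have length at most~$T$. Taking $H=T$ and $r_i=c+8nH$ gives (F2) and~(F3).

\paragraph{The case $1/2<\beta<1$.}
Now $1<\theta<2$. We first find a long range on which $\rho$ is exactly linear. Put $n=2k+1$ and $W=10n^2N$. Choose an integer $\sigma>2kM$ so large that, with $z=(\sigma/\theta)^{1/(\theta-1)}$,
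\[
(8n^2N\sigma)^{1-\beta}\le\sigma/2\qquad\text{and}\qquad z^{\theta-2}(2W+2)^2<1.
\]
A polynomially large $\sigma$ suffices. The function $\psi(x)=x^\theta-\sigma x$ has $\psi'(z)=0$, and $0<\psi''(x)\le2z^{\theta-2}$ for $x\ge z$. So on $[z,z+2W+2]$ it is increasing and grows by less than~$1$. Hence $\lfloor\psi(j)\rfloor=\rho(j)-\sigma j$ is constant on $W+1$ consecutive integers $J-W,\dots,J$.

Put $c=\rho(J-N)\ge(W-N)\sigma$, $H=nN\sigma$, and $B=2k(J-N)$. The first $2k$ voters have $r_i=\rho(J)=c+N\sigma$, and the last voter has $r_n=8nH$. Then (F3) holds, and (F1) holds because $c\pm t\sigma=\rho(J-N\pm t)$.

For (F2), let $s$ be affordable with $|s|\ge T-n$, and put $j_i=\pi_i(s_i)$. The upper limits on the other shifts give, for $i\le2k$,
\begin{equation}\label{eq:low}
s_i\ge c-n-(2k-1)N\sigma-s_n .
\end{equation}
The right-hand side is at least $c-9n^2N\sigma\ge\rho(J-W)$. Since $\rho$ is strictly increasing, $J-W\le j_i\le J$, and so $s_i\le\rho(j_i)=c+\sigma(j_i-J+N)$. Summing and using the budget gives $\sum_{i\le2k}s_i\le T-\sigma j_n$. For the last voter, $s_n=s_n^\beta s_n^{1-\beta}\le j_n\sigma/2$. Therefore $|s|\le T-j_n\sigma/2\le T$. As $\sigma>2n$, we get $j_n=0$ and $s_n=0$. Now \eqref{eq:low} gives $c-H\le s_i\le r_i\le c+H$ for $i\le2k$.
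\end{proof}

\section{Conclusion}\label{sec:concl}

The trade-off number bounds the cost of \SB{} for all monotone rules. Under~(H), its growth determines the complexity with few voters for Maximin and Copeland on tame families, and for Borda on convex families. Square-root prices show that Borda can be tractable on a flexible family.

Two questions remain open. First, we do not know whether Theorem~\ref{thm:mc} holds without tameness. Our reduction places many candidates at almost the same price, and an arbitrary trade-off set need not leave room for this. Second, we have no criterion for Borda on all tame families. Theorem~\ref{thm:power} suggests that one should count only trade-offs among nearly longest actions.

\begin{thebibliography}{99}
\bibitem{BCFNN} R.~Bredereck, J.~Chen, P.~Faliszewski, A.~Nichterlein, and R.~Niedermeier. Prices matter for the parameterized complexity of shift bribery. \emph{Information and Computation} 251, 2016. arXiv:1502.01253.
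\bibitem{BFNT} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Complexity of shift bribery in committee elections. In \emph{Proc.\ AAAI}, 2016. arXiv:1601.01492.
\bibitem{CFK} M.~Cygan, F.~Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{D} N.~Dehouche. Concave run budgets and restart width. arXiv:2611.31310, 2026.
\bibitem{EFS} E.~Elkind, P.~Faliszewski, and A.~Slinko. Swap bribery. In \emph{Proc.\ SAGT}, 2009. arXiv:0905.3885.
\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica} 2, 1935.
\bibitem{FMS} P.~Faliszewski, P.~Manurangsi, and K.~Sornat. Approximation and hardness of shift-bribery. In \emph{Proc.\ AAAI}, 2019. arXiv:1908.10562.
\bibitem{FJLRS} M.~Fellows, B.~Jansen, D.~Lokshtanov, F.~Rosamond, and S.~Saurabh. Determining the winner of a Dodgson election is hard. In \emph{Proc.\ FSTTCS}, 2010.
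\bibitem{KBEGM} L.~Khachiyan, E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino. Dual-bounded generating problems: Efficient and inefficient points for discrete probability distributions and sparse boxes for multidimensional data. \emph{Theoretical Computer Science} 379, 2007.
\bibitem{KKM} D.~Knop, M.~Kouteck\'y, and M.~Mnich. Voting and bribing in single-exponential time. In \emph{Proc.\ STACS}, 2017. arXiv:1812.01852.
\bibitem{LLR} E.~Lawler, J.~K.~Lenstra, and A.~Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing} 9, 1980.
\end{thebibliography}

\end{document}
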